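# CONVERGENCE OF PRECONDITIONED GRADIENT SUBSPACE ITERATION EIGENSOLVERS WITHOUT EIGENVALUE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known cluster robust estimates for block eigensolvers with a general preconditioner assume that the initial subspace resolves a gap between two consecutive eigenvalues. When many eigenpairs are computed, all such gaps may be tiny. This paper replaces that assumption with an angle condition involving no such gap, for a class of methods that contains block steepest descent, LOBPCG and the block Davidson method. Let $\kappa$ bound the condition number of the preconditioned operator, and let $0<\eta\le 1/2$. Suppose that the initial subspace approximates the span of the first $m$ eigenvectors to within an angle $c(\eta^3/\kappa)^{1/4}/\log(\kappa/\eta)$. Then all eigenvalues $\lambda_j<(1-\eta)\lambda_m$ and their invariant subspace are computed at the steepest descent rate determined by $\kappa$ and $1-\eta-\lambda_j/\lambda_m$. All constants are absolute, so they do not depend on the number of eigenpairs. For $\eta\le1/6$ and sufficiently large $\kappa\eta$, the admissible angle is optimal for the class up to a constant and the logarithm. From an angle of order $(\eta^3/\kappa)^{1/4}$, a method of the class can lose the first eigenvector permanently.

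## 1 Introduction

We consider the computation of many of the smallest eigenvalues, and of their eigenvectors, for the problem

$$Lu=\lambda Mu, \tag{1}$$

with symmetric positive definite operators $L$ and $M$ in a finite-dimensional Euclidean space $\mathcal E$. The eigenvalues are $\lambda_0\le\lambda_1\le\dots$, and $u_0,u_1,\dots$ are corresponding $L$-orthonormal eigenvectors. The methods studied here repeatedly enlarge a subspace by preconditioned residuals, and possibly by other vectors, and then reduce it by the Rayleigh–Ritz method.

These methods are valued for their *cluster robustness*: close eigenvalues do not appear to slow them down. Ovtchinnikov [13, 14] proved this for the whole class, with estimates that do not involve the distances inside a cluster. The cluster must, however, end at a gap, and the initial Ritz values $\lambda_j^0$ must resolve it:

$$\lambda^0_{m-1}<\lambda_m . \tag{2}$$

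For a few eigenpairs this is a natural requirement. For hundreds or thousands of eigenpairs of a differential operator, the spectrum is typically one long cluster, with relative spacings tending to zero. Condition (2) then asks for an initial error smaller than the spacing. A coarse grid or a nearby problem usually supplies something different, namely a fixed relative accuracy.

This paper determines how much accuracy of the latter kind is needed. Theorem 1 shows that a small initial angle suffices for every method of the class. The admissible angle depends neither on the spacing nor on the number of eigenvalues. Theorem 2 shows that it must depend on the preconditioner, and that the powers in Theorem 1 are the right ones. Thus, in a dense spectrum, the quality of the preconditioner can decide which eigenvectors are found. This does not happen under (2). The technical parts of the proofs are collected in the appendix.

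## 2 Preconditioned gradient methods

Let $\lambda(u)=(Lu,u)/(Mu,u)$ and $r(u)=Lu-\lambda(u)Mu$. A preconditioned gradient step is $u'=u-\tau Kr(u)$. Here $K$ is a symmetric positive definite preconditioner, which we scale so that

$$L^{-1}\le K\le\kappa L^{-1}. \tag{3}$$

The analysis of this iteration goes back to Samokish [15]. For $\tau=2/(\kappa+1)$ and $\lambda_j\le\lambda(u)<\lambda_{j+1}$, Knyazev and Neymeyr [8] obtained the sharp estimate

$$\frac{\lambda(u')-\lambda_j}{\lambda_{j+1}-\lambda(u')}\le\Big(\gamma+(1-\gamma)\frac{\lambda_j}{\lambda_{j+1}}\Big)^2\frac{\lambda(u)-\lambda_j}{\lambda_{j+1}-\lambda(u)},\qquad\gamma=\frac{\kappa-1}{\kappa+1}.$$

Its factor tends to 1 as $\lambda_{j+1}\to\lambda_j$, which is the reason for iterating subspaces.

## 3 Preconditioned gradient subspace iterations

Let $\mathcal I^i$ be a subspace of dimension $n$ with Ritz pairs $(\lambda^i_j,u^i_j)$, $0\le j<n$, in increasing order. Following [13], we consider all iterations of the form

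$$\mathcal X^i\supset\mathcal I^i+\operatorname{span}\{K_i\,r(u^i_j)\}_{j<n},\qquad \mathcal I^{i+1}=\text{span of the first $n$ Ritz vectors in }\mathcal X^i . \tag{4}$$

Each $K_i$ satisfies (3), and it may change from step to step. Ties between Ritz values are broken arbitrarily. The smallest choice of $\mathcal X^i$ gives block preconditioned steepest descent. Adding $\mathcal I^{i-1}$ gives LOBPCG [6]. Keeping more of the history gives the block generalized Davidson method, with or without restarts.

The sharp estimates for individual Ritz values in [11, 12] involve ratios of consecutive eigenvalues. Bramble, Pasciak and Knyazev [3] obtained a cluster robust factor for a fixed-step iteration, under an initial condition that depends on all the gaps in the block. For the whole class (4), the estimates for eigenvalue sums in [13] assume (2) and $\lambda^0_{k-1}<\lambda_k$, where $k\le m$. They bound the asymptotic convergence factor of the first $k$ eigenvalues by

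$$\Big(\frac{1-\xi}{1+\xi}\Big)^2,\qquad \xi=\frac1\kappa\Big(1-\frac{\lambda_{k-1}}{\lambda_m}\Big). \tag{5}$$

Their non-asymptotic terms depend on $k$ and on the two resolved gaps. Zhou and Neymeyr [16, 17] derived simpler cluster robust bounds for individual Ritz values. To our knowledge, all results that guarantee convergence of (4) to the smallest eigenvalues for a general preconditioner require a resolved gap, as in (2).

The situation is different when one polynomial in $L^{-1}M$ is applied to the initial subspace. Then an angle condition is enough; see [4] and, for recent results without a prescribed gap, [2, 9, 10]. Riemannian gradient descent without preconditioning is treated in [1].

These arguments do not carry over to (4), because they do not control the repeated reduction from $\mathcal X^i$ to $\mathcal I^{i+1}$. The Ritz values decrease along (4), but the angle between an eigenvector and the iterated subspace may increase. The estimates for Ritz vectors [5] allow it to grow by a factor at every step, and this factor may exceed the gain from the gradient step. Monotonicity of the Ritz values does not help once (2) is dropped. In a dense spectrum, $\operatorname{span}\{u_1,\dots,u_n\}$ has nearly the right Ritz values and is orthogonal to $u_0$.

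## 4 New convergence estimates

Put $\mathcal I_k=\operatorname{span}\{u_j\}_{j<k}$ and

$$\sin(\mathcal U,\mathcal X)=\max_{u\in\mathcal U,\ \|u\|_L=1}\ \min_{x\in\mathcal X}\|u-x\|_L .$$

This is the sine of the largest angle, not a sum over the eigenvectors.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le m\le n$, $m<\dim\mathcal E$ and $0<\eta\le1/2$. Assume that*

$$\theta\equiv\sin(\mathcal I_m,\mathcal I^0)\le \frac{c}{\log(\kappa/\eta)}\Big(\frac{\eta^3}{\kappa}\Big)^{1/4}. \tag{6}$$

*Then for every iteration (4), every $j$ with $\lambda_j<(1-\eta)\lambda_m$, and every $i\ge i_0\equiv C(\kappa/\eta)\log(\kappa/\eta)$,*

$$0\le 1-\frac{\lambda_j}{\lambda^i_j}\le\sin^2(\mathcal I_{j+1},\mathcal I^i)\le\theta^2q_j^{\,2(i-i_0)}, \tag{7}$$

*where*

$$q_j=\frac{1-\xi_j}{1+\xi_j},\qquad \xi_j=\frac1\kappa\Big(1-\eta-\frac{\lambda_j}{\lambda_m}\Big).$$

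*Proof.* The last inequality in (7) is Lemma 6. The first two are well known (cf. [3, Lemma 3.1]), and we recall the argument.

Take $L=I$ as in §A.1. Let $u\in\mathcal I_{j+1}$ be a unit vector and let $x$ be its orthogonal projection onto $\mathcal I^i$. Then
$$\|x\|^4=(x,u)^2\le(Mx,x)(M^{-1}u,u)\le\lambda_j(Mx,x).$$
Hence $\lambda(x)\le\lambda_j/\|x\|^2\le\lambda_j/(1-\sin^2(\mathcal I_{j+1},\mathcal I^i))$. The projection of $\mathcal I_{j+1}$ has dimension $j+1$, so the minimax principle completes the proof. □

The next result shows that (6) is close to necessary.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\eta\le1/6$ and $\kappa\ge C_1/\eta$. Then there are a problem (1), a block size $n=m$, and subspaces $\mathcal I^0,\mathcal I^1,\dots$ such that*

$$\lambda_0\le(1-2\eta)\lambda_m,\qquad \sin(\mathcal I_m,\mathcal I^0)\le C_1(\eta^3/\kappa)^{1/4},$$

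*and $\mathcal I^i$ is $L$-orthogonal to $u_0$ for all large $i$. This sequence is generated by each of the following:*

(i) *an iteration (4) with one fixed preconditioner satisfying (3) and with $\dim\mathcal X^i\le3n$;*

(ii) *block preconditioned steepest descent with step-dependent preconditioners satisfying (3).*

*Proof.* Apply Lemma 7 with $\beta=6\eta$ and $n=\lfloor(\kappa/(C_0\beta))^{1/2}\rfloor$. For large $C_1$ we have $n\ge\max\{n_0,1/\beta\}$. Moreover, $\beta/n\le2(C_0\beta^3/\kappa)^{1/2}$ and $2/(2+\beta)\le1-2\eta$. □

Theorem 1 applies directly to initial subspaces computed on a coarse grid.

**Corollary 1.** *There are absolute constants $c',C'>0$ with the following property. Let $\lambda_0\le\lambda_*\le\lambda_n/4$. Let $\mathcal V$ be a subspace of dimension at least $n$ whose $L$-orthogonal projection $P_{\mathcal V}$ satisfies*

$$\|u-P_{\mathcal V}u\|_M^2\le\omega\|u\|_L^2\quad\text{for all }u,\qquad \omega\lambda_*\le\frac{c'}{\sqrt\kappa\,\log^2(2\kappa)} .$$

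*Start any iteration (4) from the first $n$ Ritz vectors in $\mathcal V$, and let $0<\varepsilon<1$. Then $1-\lambda_j/\lambda_j^i\le\varepsilon$ for all $\lambda_j\le\lambda_*$, as soon as $i\ge C'\kappa\log(2\kappa)+\kappa\log(1/\varepsilon)$.*

*Proof.* Take $L=I$. Let $m$ be the number of eigenvalues below $s=2\lambda_*$, and let $\pi$ be the orthogonal projection onto $\mathcal I_m$. With $\bar P_{\mathcal V}=I-P_{\mathcal V}$, the assumption reads $\|\bar P_{\mathcal V}M^{1/2}\|^2\le\omega$. Therefore $\|\bar P_{\mathcal V}\pi\|^2\le\omega s$.

Let $\mathcal Y$ be spanned by the unused Ritz vectors in $\mathcal V$. Then $\|P_{\mathcal Y}MP_{\mathcal Y}\|\le1/(2s)$. As in [5], we use the identity
$$P_{\mathcal Y}\pi=P_{\mathcal Y}M(P_{\mathcal Y}+\bar P_{\mathcal V})\pi\,M^{-1}\pi .$$
It gives $\|P_{\mathcal Y}\pi\|\le\frac12\|P_{\mathcal Y}\pi\|+\omega s/\sqrt2$, and so $\theta^2\le\omega s+2(\omega s)^2$. For small $c'$, Theorem 1 applies with $\eta=1/4$. It yields $\xi_j\ge1/(4\kappa)$ and $q_j^2\le e^{-1/\kappa}$. □

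For the Dirichlet Laplacian on a convex polyhedron with nested linear finite elements, $\omega=O(H^2)$, where $H$ is the coarse mesh size. Suppose that $\kappa$ is bounded, as it is for multigrid preconditioners. The corollary then asks only for a fixed number of coarse grid points per wavelength. The resulting iteration count is independent of both the fine mesh and the number of eigenpairs.

Let us compare Theorem 1 with the estimates of [13]. The only spectral quantity in (6) and (7) is the ratio $\lambda_j/\lambda_m$. The eigenvalues may be multiple or arbitrarily dense, on both sides of $\lambda_j$, $\lambda_m$ and $\lambda_n$. The numbers $j$, $m$, $n$ and the spread $\lambda_j/\lambda_0$ do not enter. The factor $q_j^2$ is (5) with $k=j+1$, except for the margin $\eta$, which can be taken arbitrarily small as $\theta\to0$. Theorem 2 shows that a margin is unavoidable. Neither of the assumptions (2) and (6) implies the other.

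**Remark 1.** The proof gives $c=2^{-22}$ and $C=2^{16}$. No attempt has been made to obtain realistic constants. Like the estimates in [13], (7) has the rate of steepest descent and does not describe the acceleration observed for LOBPCG.

**Remark 2.** Theorem 2 establishes optimality for the class (4). It leaves open whether a particular member, such as LOBPCG with a fixed preconditioner, tolerates a larger angle.

## A Proofs

### A.1 Notation

Replace $u$, $M$ and $K_i$ by $L^{1/2}u$, $L^{-1/2}ML^{-1/2}$ and $L^{1/2}K_iL^{1/2}$. This makes $L=I$ and $I\le K_i\le\kappa I$. In §§A.1–A.5 we also scale $M$ so that $\lambda_m=1$.

Put $\Lambda=M^{-1}$, and write $A[v]=(Av,v)$ for a symmetric operator $A$. The orthogonal projection onto $\mathcal X$ is $P_{\mathcal X}$, and $\bar P=I-P$ for any projection $P$. The span of the residuals of the Ritz vectors in $\mathcal X$ is $\mathcal R(\mathcal X)=\bar P_{\mathcal X}M\mathcal X$. Let $\pi_s$ be the spectral projection of $\Lambda$ for $(0,s)$, and let $\theta_s(\mathcal X)=\|\pi_s\bar P_{\mathcal X}\|$. Thus $\theta_s(\mathcal I^0)\le\theta$ for $s\le1$.

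We call $\mathcal Z$ a *truncation* of $\mathcal W$ if

$$\mathcal W=\mathcal Z\oplus\mathcal Y,\qquad \mathcal Y\perp\mathcal Z,\qquad M\mathcal Y\perp\mathcal Z,\qquad M[y]\le\|y\|^2\quad(y\in\mathcal Y).$$

The Ritz values discarded in (4) are at least $\lambda_n\ge1$. Hence $\mathcal I^{i+1}$ is a truncation of $\mathcal X^i$.

Fix a width $0<w\le1/4$ and put $\ell=1+\log(1/w)$. For $\lambda\ge0$, let $F_\lambda$ be the spectral projection of $\Lambda$ for the *window* $(\lambda-w,\lambda+w)$. Define

$$B_\lambda=I-\lambda M,\qquad G_\lambda=\varphi_\lambda(\Lambda),\qquad \varphi_\lambda(t)=\begin{cases}t/(t-\lambda),&|t-\lambda|\ge w,\\0,&|t-\lambda|<w.\end{cases}$$

Then

$$B_\lambda G_\lambda=I-F_\lambda,\qquad F_\lambda B_\lambda=(\Lambda-\lambda I)F_\lambda M. \tag{8}$$

The error of a subspace in the window is measured by

$$e_\lambda(\mathcal X)=\inf\{e>0:\ \|F_\lambda v\|^2\le e\,G_\lambda[v]\ \text{ for all }v\perp\mathcal X\},$$

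with $\inf\emptyset=\infty$. If $e_\lambda(\mathcal X)$ is finite, then $G_\lambda\ge0$ on $\mathcal X^\perp$, and the inequality holds with $e=e_\lambda(\mathcal X)$. Enlarging $\mathcal X$ cannot increase $e_\lambda(\mathcal X)$.

For $1/2\le s\le1$ and $0<\delta\le1/4$, we call $\mathcal X$ *$(s,\delta)$-regular* if

$$e_\lambda(\mathcal X)\le\frac{\delta w}{18\ell}\qquad\text{for all }0\le\lambda\le s-w .$$

We say *$s$-regular* for $(s,1/4)$-regular.

The motivation is as follows. By a classical inertia argument, positivity of $B_\lambda^{-1}$ on $\mathcal X^\perp$ means that $\mathcal X$ has as many Ritz values below $\lambda$ as there are eigenvalues. This is a condition of type (2). Removing a window creates an artificial gap, and regularity imposes the same kind of condition at every level at once. We shall see that a truncation changes $e_\lambda$ only by a relative amount of second order in $w$.

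### A.2 General auxiliary results

**Lemma 1.** *If $s\le1$ and $\theta_s(\mathcal X)^2\le\epsilon\le w/4$, then $e_\lambda(\mathcal X)\le2\epsilon$ for $0\le\lambda\le s-w$.*

*Proof.* We have $\varphi_\lambda\ge1$ on $[s,\infty)$ and $|\varphi_\lambda|\le1/w$ on $(0,s)$. For $v\perp\mathcal X$ it follows that $G_\lambda[v]\ge(1-\epsilon-\epsilon/w)\|v\|^2\ge\|v\|^2/2$. Also $\|F_\lambda v\|^2\le\epsilon\|v\|^2$. □

**Lemma 2.** *Let $\mathcal X$ be $(s,\delta)$-regular, $v\perp\mathcal X$ and $0\le\lambda\le s-w$. Then*

$$\|v\|^2\le(1+\delta)\|\bar\pi_sv\|^2, \tag{9}$$

$$\frac{1-\delta}{1+\delta}\|v\|^2\le G_\lambda[v]\le\frac{1+\delta}{s-\lambda}\|v\|^2. \tag{10}$$

*If $\mathcal U$ is spanned by eigenvectors with eigenvalues at most $s'$, where $0\le s'\le s-w$, then*

$$\sin^2(\mathcal U,\mathcal X)\le\frac2{w^2}\sup_{0\le\lambda\le s'}e_\lambda(\mathcal X). \tag{11}$$

*Proof.* The windows centred at $\nu_k=s-kw$, $1\le k\le s/w$, cover $(0,s)$. Put $x=(s-\lambda)/w$ and

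$$S_\lambda=\sum_k\frac{3\|F_{\nu_k}v\|^2}{w(|k-x|+1)}.$$

If $t$ lies in the $k$-th window and $|t-\lambda|\ge w$, then $w(|k-x|+1)\le|t-\lambda|+2w\le3|t-\lambda|$. Since $t\le1$, this gives $|G_\lambda[\pi_sv]|\le S_\lambda$.

For $\varepsilon>0$ define $D_\lambda=G_\lambda[\bar\pi_sv]+\varepsilon$ and $\gamma=\max_k\|F_{\nu_k}v\|^2/D_{\nu_k}$. For $t\ge s$ we have
$$\frac{t-\lambda}{t-\nu_k}\le\max\Big\{1,\frac xk\Big\}\le1+\frac{|k-x|}k .$$
Therefore $D_{\nu_k}\le(1+|k-x|/k)D_\lambda$, and

$$S_\lambda\le\frac{3\gamma D_\lambda}{w}\sum_k\Big(\frac1{|k-x|+1}+\frac1k\Big)\le\frac{9\ell\gamma}{w}D_\lambda .$$

Apply this at $\lambda=\nu_k$. Regularity gives $\gamma\le\frac{\delta w}{18\ell}(1+9\ell\gamma/w)$, whence $\gamma\le\delta w/(9\ell)$. Letting $\varepsilon\to0$, we obtain
$$S_\lambda\le\delta\,G_\lambda[\bar\pi_sv].$$

For $\lambda=0$ we have $S_0\ge\|\pi_sv\|^2$ and $G_0[\bar\pi_sv]=\|\bar\pi_sv\|^2$. This proves (9). Estimate (10) now follows from $\|\bar\pi_sv\|^2\le G_\lambda[\bar\pi_sv]\le\|v\|^2/(s-\lambda)$.

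Finally, $[0,s']$ is covered by at most $1/w$ windows with centres in $[0,s']$. For each of them, (10) gives $\|F_\lambda v\|^2\le(2/w)e_\lambda(\mathcal X)\|v\|^2$. Summing these bounds proves (11). □

### A.3 An auxiliary result for the Rayleigh–Ritz approximation

**Lemma 3.** *Let $s\le1-\zeta$ and $w\le\zeta/200$. Let $\mathcal Z$ be a truncation of an $s$-regular subspace $\mathcal W$, and let $0\le\lambda\le s-w$. Then*

$$e_\lambda(\mathcal Z)\le e_\lambda(\mathcal W)+\frac{200w^2}{\zeta}. \tag{12}$$

*If $\mathcal Z$ is also $s$-regular, then*

$$\Big(1-\frac{200w^2}{\zeta(s-\lambda)}\Big)e_\lambda(\mathcal Z)\le e_\lambda(\mathcal W). \tag{13}$$

*Proof.* We omit the subscript $\lambda$ on operators and put $e=e_\lambda(\mathcal W)\le w$.

For $y\in\mathcal Y$ write $My=P_{\mathcal Y}My+r$. Then $\|P_{\mathcal Y}My\|\le\|y\|$ and $r\perp\mathcal W$. Moreover, $\|\bar\pi_sr\|\le(1/s+1)\|y\|\le3\|y\|$. By (9),

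$$\|My\|^2\le\big(1+\tfrac54\cdot9\big)\|y\|^2\le16\|y\|^2. \tag{14}$$

Suppose that $p\ge0$ satisfies $p^2\le20$ and

$$\|Fy\|\le p\|y\|,\qquad\|FMy\|\le p\|y\|\qquad(y\in\mathcal Y). \tag{15}$$

Then $\|FBy\|\le wp\|y\|$ by (8).

Let $v'\perp\mathcal Z$. Since $B[y]\ge\zeta\|y\|^2$ on $\mathcal Y$, there is $y\in\mathcal Y$ such that $v=v'-By$ is orthogonal to $\mathcal Y$. As $By\perp\mathcal Z$, we have $v\perp\mathcal W$. Using (8), $(y,v)=0$ and $\|Fv\|^2\le eG[v]$, we get

$$\begin{aligned}G[v']&=G[v]-2(Fy,Fv)+B[y]-(Fy,FBy)\\&\ge G[v]-2p\sqrt{eG[v]}\,\|y\|+(\zeta-wp^2)\|y\|^2\\&\ge\Big(1-\frac{4p^2e}{\zeta}\Big)G[v]+\frac\zeta2\|y\|^2 .\end{aligned}$$

On the other hand, $\|Fv'\|\le\sqrt{eG[v]}+wp\|y\|$. Since $4p^2e/\zeta\le1/2$, the Cauchy–Schwarz inequality yields

$$e_\lambda(\mathcal Z)\le\frac{e}{1-4p^2e/\zeta}+\frac{2w^2p^2}\zeta\le e+\frac{10p^2w^2}{\zeta}.$$

By (14), the value $p=4$ is always admissible in (15). This proves (12).

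If $\mathcal Z$ is $s$-regular, apply (10) to $y$ and $My$, which are both orthogonal to $\mathcal Z$. Together with (14), this shows that $p^2=20e_\lambda(\mathcal Z)/(s-\lambda)\le20$ is admissible. This proves (13). □

### A.4 An auxiliary result for the gradient step

**Lemma 4.** *Let $\mathcal X$ be $(s,\delta)$-regular, $I\le K\le\kappa I$ and $\mathcal W\supset\mathcal X+K\mathcal R(\mathcal X)$. For $0\le\lambda\le s-w$ put $d=s-\lambda$ and $\xi=(1-3\delta)d/\kappa$. Then*

$$e_\lambda(\mathcal W)\le\Big(1-\xi+\frac{16w^2}{d}\Big)e_\lambda(\mathcal X), \tag{16}$$

$$e_\lambda(\mathcal W)\le\Big(\frac{1-\xi}{1+\xi}+\frac{8w}{\sqrt d}\Big)^2e_\lambda(\mathcal X). \tag{17}$$

*Proof.* We again omit $\lambda$, and write $e=e_\lambda(\mathcal X)\le w$ and $\bar P=\bar P_{\mathcal X}$. Let $\Gamma$ and $\bar K$ be the compressions of $G$ and $K$ to $\mathcal X^\perp$. By (10), $\Gamma$ is positive definite and $\|\bar PF\|^2\le5e/(4d)$.

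Fix a unit vector $u=Fu$. Put $v_0=\Gamma^{-1}\bar Pu$ and $f=\Gamma^{-1/2}\bar Pu$. Then

$$G[v_0]=\|f\|^2=\sup_{0\ne v\perp\mathcal X}\frac{(u,v)^2}{G[v]}\le e,\qquad\|Fv_0\|\le e .$$

We first show that $v_0$ is close to $\mathcal R(\mathcal X)$. The vector $x=u-Gv_0$ belongs to $\mathcal X$. Put $u'=(\Lambda-\lambda I)u$, so that $u'=Fu'$ and $\|u'\|\le w$. By (8),

$$v_0-\bar PFv_0-\bar PMu'=-\bar PBx=\lambda\bar PMx\in\mathcal R(\mathcal X).$$

By (9), the restriction of $\bar\pi_s$ to $\mathcal X^\perp$ is bounded below by $(1+\delta)^{-1/2}$. Its adjoint therefore has a right inverse of norm at most $(1+\delta)^{1/2}$. So there is $z=\bar\pi_sz$ with $\bar Pz=\bar Pu'$ and $\|z\|\le(1+\delta)^{1/2}\|\bar Pu'\|$. In particular, $u'-z\in\mathcal X$ and $\|Mz\|\le2\|z\|$. Setting $\phi=\bar PFv_0+\bar PMz$, we obtain

$$v_0-\phi\in\mathcal R(\mathcal X),\qquad\|\phi\|\le\|\bar PF\|\,(e+\sqrt5\,w)\le4w\sqrt{e/d}. \tag{18}$$

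Let $b=\kappa(1+\delta)/(1-\delta)$, and define
$$Q=b^{-1/2}\Gamma^{-1/2}\bar K^{1/2},\qquad\psi=b^{-1/2}\bar K^{1/2}\phi .$$
Then $\|\psi\|\le\|\phi\|$, and (10) gives $\xi I\le QQ^T\le I$. Every $v\perp\mathcal W$ is orthogonal to $\bar K(v_0-\phi)$. Hence, for any $\tau$,

$$|(u,v)|=\big|\big(\bar Pu-\tau b^{-1}\bar K(v_0-\phi),v\big)\big|\le\big\|(I-\tau QQ^T)f+\tau Q\psi\big\|\;G[v]^{1/2}.$$

For $\tau=2/(1+\xi)$, the norm on the right is at most $\frac{1-\xi}{1+\xi}\|f\|+2\|\phi\|$. For $\tau=1$, its square is at most $(1-\xi)\|f\|^2+\|\phi\|^2$, because the block row $[(I-QQ^T)^{1/2},\ Q]$ has norm 1. Insert (18) and maximize over $u$ to obtain (17) and (16). □

### A.5 Auxiliary results related to Theorem 1

The loss in (13) is largest for the windows next to the level $s$. We therefore lower $s$ slightly at each step and abandon these windows before their losses accumulate. The total retreat is kept finite, in the manner of the shrinking domains of Kolmogorov–Arnold–Moser iterations.

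**Lemma 5.** *Let $0<\zeta\le1/32$, $R=\kappa/\zeta$, $T=\lceil800R\log R\rceil$ and $1/2+\zeta\le s\le1-\zeta$. Suppose that an iterate of (4) satisfies*

$$\theta_s(\mathcal I^i)^2\le\epsilon\le\frac{2^{-32}\zeta}{\sqrt R\,\log^2R}. \tag{19}$$

*Then*
$$\theta_{s-2\zeta}(\mathcal I^{i+t})^2\le R^{13}\exp\Big(-\frac t{8R}\Big)\epsilon,\qquad0\le t\le T.$$

*Proof.* We may take $i=0$. Choose $w=2^{-20}\zeta/(\sqrt R\log R)$. Since $R\ge32$ and $1/\zeta\le R$, we have
$$1/w\le R^6,\qquad \ell\le7\log R,\qquad T\le801R\log R,\qquad 1+\log T\le5\log R .$$
Consequently,

$$4\epsilon+\frac{200w^2}\zeta\le\frac w{72\ell},\qquad\frac{200w^2T}{\zeta^2}(1+\log T)\le\frac12,\qquad\frac{16w^2}\zeta\le\frac1{8R}. \tag{20}$$

Put $s_t=s-t\zeta/T$. We claim that

$$e_\lambda(\mathcal I^t)\le4\epsilon\qquad\text{for }0\le t\le T,\quad0\le\lambda\le s_t-w. \tag{21}$$

At $t=0$, Lemma 1 gives the bound $2\epsilon$. Suppose that (21) holds at all times $k<t$. By (12) and (20), the three subspaces $\mathcal I^k$, $\mathcal X^k$ and $\mathcal I^{k+1}$ are then $s_k$-regular.

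Let $0\le\lambda\le s_t-w$. Since $s_k-\lambda\ge(t-k)\zeta/T$, estimate (13) gives

$$(1-\chi_k)\,e_\lambda(\mathcal I^{k+1})\le e_\lambda(\mathcal X^k)\le e_\lambda(\mathcal I^k),\qquad\chi_k=\frac{200w^2T}{\zeta^2(t-k)}. \tag{22}$$

By (20), $\sum_{k<t}\chi_k\le1/2$, and so $\prod_{k<t}(1-\chi_k)\ge1/2$. This proves (21).

If $\lambda\le s-2\zeta$, then $s_k-\lambda\ge\zeta$ for every $k$. By (16) and (20), the second inequality in (22) then improves by the factor $1-1/(8R)$. Thus $e_\lambda(\mathcal I^t)\le4\epsilon\exp(-t/(8R))$. It remains to use (11) and $8/w^2\le R^{13}$. □

**Lemma 6.** *Under the assumptions of Theorem 1, the last inequality in (7) holds with $c=2^{-22}$ and $C=2^{16}$.*

*Proof.* Put $\zeta=\eta/16$ and $R=\kappa/\zeta$. Then $R\ge32$ and $\log R\le5\log(\kappa/\eta)$.

Apply Lemma 5 on consecutive intervals of iterations, numbered $l=0,1,\dots$, with the parameters

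$$\zeta_l=2^{-l}\zeta,\qquad s^{(0)}=1-\zeta,\qquad s^{(l+1)}=s^{(l)}-2\zeta_l,\qquad\epsilon_l=R^{-87l}\theta^2 .$$

For $l=0$, condition (19) follows from (6). At the end of interval $l$, the lemma gives the bound $(2^lR)^{-87}\epsilon_l\le\epsilon_{l+1}$. Halving $\zeta_l$ reduces the right-hand side of (19) by a factor smaller than 5. Hence (19) holds for every $l$.

All the levels $s^{(l)}$ exceed $s\equiv1-5\zeta$. Throughout interval $l\ge1$, the lemma gives the bound $(2^lR)^{13}\epsilon_l\le R^{-70}\theta^2$. Therefore

$$\theta_s(\mathcal I^i)^2\le R^{-70}\theta^2\qquad\text{for all }i\ge T\equiv\lceil800R\log R\rceil .$$

Note that $T\le i_0$.

Now choose $w=R^{-4}$ and $\delta=R^{-2}$. By Lemma 1, $e_\lambda(\mathcal I^i)\le2R^{-70}\theta^2$ for $i\ge T$ and $0\le\lambda\le s-w$. In particular, all $\mathcal I^i$ and $\mathcal X^i$ with $i\ge T$ are $(s,\delta)$-regular.

Let $0\le\lambda\le\lambda_j$. In Lemma 4 we then have $1\ge d\ge\kappa\xi_j+11\zeta\ge1/R$, and so $\xi\ge\xi_j+10/R$. The derivative of $(1-\xi)/(1+\xi)$ is at most $-1/2$ on $[0,1]$. Hence

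$$\frac{1-\xi}{1+\xi}+\frac{8w}{\sqrt d}\le q_j-\frac4R,\qquad\Big(1-\frac{200w^2}{\zeta d}\Big)^{-1/2}\le1+\frac1R .$$

By (17) and (13), $e_\lambda(\mathcal I^{i+1})\le q_j^2\,e_\lambda(\mathcal I^i)$ for $i\ge T$. Finally, (11) gives

$$\sin^2(\mathcal I_{j+1},\mathcal I^i)\le4R^{-62}\theta^2q_j^{\,2(i-T)}\le\theta^2q_j^{\,2(i-i_0)}.\qquad\square$$

### A.6 An auxiliary result related to Theorem 2

In the example below, the Ritz vectors turn one after another from $u_j$ to $u_{j+1}$, beginning with $j=n-1$. Each turn raises the eigenvalue being approximated. The vector compensates by shedding part of its error, so that its Ritz value still decreases.

**Lemma 7.** *There are absolute constants $n_0,C_0\ge1$ with the following property. Let $0<\beta\le1$, $n\ge\max\{n_0,1/\beta\}$ and $\kappa\ge C_0\beta n^2$. Then there are a problem (1) with $\lambda_0/\lambda_n=2/(2+\beta)$ and a sequence $\mathcal I^i$ with properties (i) and (ii) of Theorem 2, such that*

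$$\sin^2(\mathcal I_n,\mathcal I^0)\le10^5\beta/n,\qquad\mathcal I^i\perp u_0\quad(i\ge n^2+2).$$

*Proof.* All implied constants are absolute and independent of $n_0$ and $C_0$, which are taken sufficiently large. Put
$$\epsilon=\beta/n,\qquad \sigma_*=10/\sqrt n,\qquad E=\beta\sigma_*^2=100\epsilon .$$
We repeatedly use $\beta n\ge1$, which implies $\kappa\ge C_0n$.

*The problem.* Let $\mathcal E$ be the orthogonal sum of the lines spanned by unit vectors $u_0,\dots,u_n$ and $z_0,\dots,z_{n-1}$, and of planes $\mathcal F_j,\mathcal G_j$, $0\le j<n$. Define $A$ by

$$Au_j=\alpha_ju_j,\quad\alpha_j=(n-j)\epsilon,\qquad Az_j=-\beta z_j,\qquad A=-I\ \text{ on all the planes}.$$

Take $L=I$ and $M=A+2I$. Then $\lambda_j=1/(2+\alpha_j)$ for $j\le n$, and (4) retains the $n$ largest Ritz values of $A$. Let $K=\kappa I$ on the planes $\mathcal G_j$, and $K=I$ on the orthogonal complement of their sum.

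*The iterates.* For $i\le n^2+2$, the subspace $\mathcal I^i$ is spanned by $n$ vectors. The $j$-th of them has the form

$$x=b+\sigma z_j+f+g,\qquad b\in\operatorname{span}\{u_j,u_{j+1}\},\quad\|b\|=1,\quad f\in\mathcal F_j,\quad g\in\mathcal G_j .$$

Step $i$ leads from time $i$ to time $i+1$. Divide the steps $2,\dots,n^2+1$ into $n$ consecutive groups of $n$ steps. Assign the groups to $j=n-1,\dots,0$, in this order, and call the $j$-th vector *active* during its group.

Initially $b=u_j$. In each active step, $b$ turns through the angle $\pi/(2n)$ towards $u_{j+1}$. In the other steps it is unchanged. The remaining sizes are prescribed as follows.

| time | $\sigma$ | $\lVert f\rVert^2$ | $\lVert g\rVert^2$ |
|---|---|---|---|
| $0$ | $0$ | $900E$ | $E$ |
| $1$ | $3\sigma_*$ | $E$ | $E/(100n^2)$ |
| $2$ | $3\sigma_*$ | $10E/n$ | $E/(100n^2)$ |

From time 2 on, $\|f\|$ and $\|g\|$ are constant, and $\sigma$ decreases by $\tau\sigma_*$ per step. Here $\tau=1/n$ in active steps and $\tau=1/n^2$ otherwise. Thus $\sigma_*\le\sigma\le3\sigma_*$ at all times $i\ge1$.

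These data give $\sin^2(\mathcal I_n,\mathcal I^0)\le901E$ and $\mathcal I^{n^2+2}\perp u_0$. They also determine the Rayleigh quotient $\rho=A[x]/\|x\|^2$, which satisfies

$$\rho=\alpha_j+O(\epsilon),\qquad-\beta/10\le\rho\le\beta .$$

In any one step, the $n$ vectors move in mutually orthogonal subspaces that are invariant under $A$ and $K$. The subspace of the $j$-th vector is spanned by $z_j$, $\mathcal F_j$, $\mathcal G_j$ and one of $u_j,u_{j+1}$, or both if the vector is active. It is therefore enough to consider one vector. Primes denote its data after the step, and $r=(A-\rho I)x$.

*The directions of $f'$ and $g'$.* We choose them so that

$$(r',x)=0,\qquad(r',Kr)=0. \tag{23}$$

Put $y=b+\sigma z_j$. Since $(r',x')=0$, the conditions (23) are equivalent to

$$(f,f')+(g,g')=\|f'\|^2+\|g'\|^2+d,\qquad d=\frac{((\rho'I-A)y',\,y'-y)}{1+\rho'}, \tag{24}$$

$$(f,f')+\kappa(g,g')=-\frac{((A-\rho I)y,\,(A-\rho'I)y')}{(1+\rho)(1+\rho')}. \tag{25}$$

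These equations determine the two scalar products. They can be realized in the planes provided that they obey the Cauchy–Schwarz inequality, which we now check.

The right-hand side of (25) is $O(\beta\epsilon)$. In step 0 we have $0\le d\le20E$, and in step 1 we have $d=0$. In later steps, the $z_j$-component contributes $-(\rho'+\beta)\sigma'\sigma_*\tau$ to the numerator of $d$. This lies between $-6E\tau$ and $-0.9E\tau$. The component $b$ contributes only in active steps, and then at most $\pi\epsilon/(2n)+O(\epsilon/n^2)\le E\tau/50$ in absolute value. Hence

$$-8E\tau\le d\le-E\tau/3\qquad(i\ge2).$$

Subtract (24) from (25). In step 0 this gives $(g,g')=O(\epsilon/\kappa)$, whereas $\|g\|\|g'\|=10\epsilon/n$. In later steps it gives $(g,g')=O(\beta\epsilon/\kappa)$, whereas $\|g\|\|g'\|=\epsilon/n^2$. For large $C_0$, therefore, $|(g,g')|\le\|g\|\|g'\|$ in all cases.

Now use (24). In step 0 we get $|(f,f')|\le22E<\|f\|\|f'\|$. In step 1 we get $(f,f')=O(E/n)$, whereas $\|f\|\|f'\|=E\sqrt{10/n}$. In later steps,
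$$E\tau/4\le\|f\|^2-(f,f')\le8E\tau\le\|f\|^2 .$$
Thus (23) can always be satisfied. In addition,

$$E\tau/2\le\|f'-f\|^2\le16E\tau\qquad(i\ge2). \tag{26}$$

*Property (i).* Let $\mathcal X^i$ be the sum of the $n$ subspaces $\mathcal T=\operatorname{span}\{x,x',Kr\}$. By (23), $x'$ is a Ritz vector in $\mathcal T$, with Ritz value $\rho'\ge-\beta/10$. It suffices to show that the second largest Ritz value of $A$ in $\mathcal T$ is at most $-\beta/2$.

For an inactive vector this follows from the minimax principle, since its invariant subspace has only one eigenvalue above $-\beta$.

For the active vector put $p=x'-x$. For a vector $v$, let $v_b$ be its component in $\operatorname{span}\{u_j,u_{j+1}\}$, and let $v_*$ be its component in $\mathcal F_j\oplus\mathcal G_j$. By (26),

$$20\beta\|p_b\|^2\le50\beta/n^2\le\|f'-f\|^2\le\|p_*\|^2. \tag{27}$$

Also $\|g'-g\|^2=O(\|f'-f\|^2/n)$, so $p_*$ makes an angle $O(n^{-1/2})$ with $\mathcal F_j$.

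The squared norm of the $\mathcal G_j$-component of $Kr$ is of order $\kappa^2\epsilon/n^2\ge n\beta\epsilon$. The squared norm of the rest of $Kr$ is $O(\beta\epsilon)$. So $Kr$ makes an angle $O(n^{-1/2})$ with $\mathcal G_j$.

For large $n$ it follows that $20\beta\|(Kr)_b\|^2\le\|(Kr)_*\|^2$, and that the cosine between $p_*$ and $(Kr)_*$ is at most $1/2$ in absolute value. Consequently $\|v_*\|^2\ge5\beta\|v_b\|^2$ for all $v\in\operatorname{span}\{p,Kr\}$. For such $v$,

$$A[v]+\tfrac\beta2\|v\|^2\le\tfrac32\beta\|v_b\|^2-\tfrac12\|v_*\|^2\le0 .$$

This span has codimension at most one in $\mathcal T$, which proves the claim.

*Property (ii).* The first condition in (23) gives
$$(r,p)=(\rho'-\rho)(x,x'),\qquad(\rho'I-A)[p]=(\rho'-\rho)\|x\|^2 .$$
We have $(x,x')/\|x\|^2=1+O(1/n)$ and $(\rho'I-A)[p]\ge0.9\|f'-f\|^2-O(\epsilon)\|p_b\|^2$. In active steps (27) holds, and in the other steps $p_b=0$. Hence $(r,p)\ge\|f'-f\|^2/2$ in every step.

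Let $\gamma>0$ be the cosine between $r$ and $p$. Up to absolute constants, we have the following bounds.

| step | $(r,p)$ at least | $\lVert r\rVert^2$ at most | $\lVert p\rVert^2$ at most | $\gamma^2$ at least |
|---|---|---|---|---|
| $i=0,1$ | $\epsilon$ | $\epsilon$ | $1/n$ | $\beta$ |
| active | $\epsilon/n$ | $\beta\epsilon$ | $1/n^2$ | $1/n$ |
| other | $\epsilon/n^2$ | $\beta\epsilon$ | $\epsilon/n^2$ | $1/(\beta n^2)$ |

In all cases $4/\gamma^2=O(\beta n^2)$, which is at most $\kappa$ for large $C_0$.

We now use the familiar fact that preconditioned residuals fill a cone (cf. [7]). In a plane containing $r$ and $p$, choose orthonormal coordinates in which $r$ is parallel to $(1,t)$ and $p$ to $(t,1)$, where $0<t\le1$. Then $\gamma=2t/(1+t^2)$, so $t\ge\gamma/2$. The matrix $\operatorname{diag}(1,t^{-2})$ maps $r$ to a multiple of $p$.

Do this for each of the $n$ vectors, and extend by the identity. The resulting $K_i$ satisfies (3). The steepest descent trial space for $K_i$ is the sum of the subspaces $\operatorname{span}\{x,x'\}\subset\mathcal T$. The Rayleigh–Ritz method therefore again selects the vectors $x'$.

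From time $n^2+2$ on, continue with block steepest descent and the preconditioner $K$. The subspace $u_0^\perp$ is invariant under $M$ and $K$, so all later iterates remain in it. □
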